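# Constrained Contextual Bandits without Slack or Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider stochastic contextual bandits with $K$ actions, an arbitrary set of $N$ policies, and linear constraints on unknown expected costs. Each round is charged for its own reward shortfall and constraint violation, so errors cannot cancel over time. We give the first algorithm whose total charge is $\tilde O(\sqrt{KT\log N})$ without Slater's condition and without a model of rewards or costs. It is efficient given a classification oracle, and it is near-optimal and near-feasible in every round. For large policy sets we prove a matching lower bound: with Slater margin $\rho$, possibly zero, the minimax rate is of order $\sqrt{KT\log N\cdot\log\min\{1/\rho,\,T/(K\log N)\}}$.

## 1 Introduction

In a *contextual bandit* problem, a learner repeatedly sees a context, picks an action, and observes the outcome of that action alone. The outcome often includes costs as well as a reward, and the expected costs must meet given constraints.

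Consider a clinic that assigns treatments to patients. It wants many recoveries, a rate of side effects below a cap, and equal recovery rates in two equally large groups of patients. This example is awkward for the usual theory in two ways. First, no policy satisfies an equality with room to spare. So *Slater's condition* fails, and bounds that grow with the inverse of the available slack are vacuous. Second, a learner that favors one group in the spring and the other in the autumn may satisfy the constraint on average while violating it every day. A guarantee on the signed sum of violations does not detect this. Efroni et al. (2020) drew attention to such *cancellation* in constrained reinforcement learning.

Both issues have been addressed when there are no contexts, and when rewards and costs follow a model that can be estimated. For arbitrary policy sets, the following question has, to our knowledge, remained open. *Can regret and violation both be $\tilde O(\sqrt T)$, with logarithmic dependence on the number of policies, if there is no slack and errors may not cancel?* We answer yes, and we determine how much the lack of slack costs.

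**Our model.** There are $K$ actions, $d$ constraints, and a set $\Pi$ of $N$ policies that map contexts to actions. Contexts and outcomes are i.i.d. from an unknown distribution. A randomized policy $P$ has expected reward $\mu_0(P)$ and expected costs $\mu_1(P),\dots,\mu_d(P)$. It is *feasible* if $\mu_i(P)\le b_i$ for all $i\geq 1$, where the thresholds $b_i$ are known.

A *mixture* is a distribution over $\Pi$. We assume that some mixture is feasible, and let $\mathrm{OPT}$ be the largest expected reward of a feasible mixture. The *Slater margin* is
$$\rho=\max_{\text{mixtures }Q}\ \min_{1\le i\le d}\ \big(b_i-\mu_i(Q)\big)\ \ge 0 .$$
If the learner uses the randomized policy $P_t$ in round $t$, its performance is measured by
$$\mathrm{Gap}(P_t)=\max\Big\{0,\ \mathrm{OPT}-\mu_0(P_t),\ \max_{1\le i\le d}\big(\mu_i(P_t)-b_i\big)\Big\},\qquad \mathrm{GAP}(T)=\sum_{t=1}^T\mathrm{Gap}(P_t).$$

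**Discussion of the model.** The total gap $\mathrm{GAP}(T)$ bounds the sums of positive parts known as *strong regret* and *strong violation*, and hence also their signed versions. A lower bound on a cost $c$ is an upper bound on $1-c$, so the model includes packing, covering and equality constraints. No safe action or feasible policy is given to the learner.

Violations are charged, but they do not end the process. In bandits with knapsacks, by contrast, an exhausted budget stops the learner. Our results do not improve the bounds for that stopping rule.

For $\rho=0$, standard methods give two bounds on the total gap. Exploring first gives $\tilde O(T^{2/3}(K\log N)^{1/3})$. Treating each policy as an arm gives $\tilde O(\sqrt{NT})$.

**Our contributions: main algorithm.** Our algorithm is called `LedgerSearch`. With the convention $1/0=\infty$, put
$$H_t=\ln\Big(2+\min\Big\{\frac1\rho,\ \frac{t}{K\ln N}\Big\}\Big).$$

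**Theorem 1.** *Fix $\delta\in(0,1)$. On every instance, with probability at least $1-\delta$, `LedgerSearch` satisfies*
$$\mathrm{Gap}(P_t)\le O\left(\sqrt{\frac{K\,\ln(dNt/\delta)\,H_t}{t}}\right)\qquad\text{for all }t\ge1 .$$
*On the same event, $\mathrm{GAP}(T)\le O\big(\sqrt{KT\ln(dNT/\delta)\,H_T}\big)$ for all $T$. The algorithm does not know $\rho$, the horizon, or the context distribution. In its first $T$ rounds it makes $O(T^{3/2}\log(2d))$ calls to a classification oracle for $\Pi$.*

All constants hidden by $O(\cdot)$ in this paper are absolute. For a constant margin, the bound matches the familiar rate for unconstrained contextual bandits. As the margin shrinks it grows only like $\sqrt{\log(1/\rho)}$, and it never grows by more than $O(\sqrt{\log T})$.

**Our contributions: lower bound.** The factor $H_T$ is necessary, even with a single constraint.

**Theorem 2.** *There are absolute constants $c,D_0>0$ with the following property. Suppose that $K\ge4$, $N\ge T^5$, $\rho\geq0$, and*
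$$D:=\min\{1/\rho,\ T/(K\ln N)\}\ge D_0 .$$
*For every algorithm there is an instance with $K$ actions, at most $N$ policies, one constraint, and Slater margin at least $\rho$, on which*
$$\mathbb E[\mathrm{GAP}(T)]\ge c\sqrt{KT\,\ln N\,\ln D}.$$
*The algorithm may know $T$, $\rho$, the rewards and the context distribution, and it may use policies outside $\Pi$.*

Now take $\delta=1/T$ in Theorem 1. Under the conditions of Theorem 2, and for any $d\le N$, the minimax expected total gap is
$$\Theta\Big(\sqrt{KT\,\ln N\,\ln D}\Big).$$
So the problem without slack is harder than the unconstrained problem, by a factor of order $\sqrt{\ln (T/(K\ln N))}$.

**Discussion: main challenges.** Algorithms for arbitrary policy sets usually explore everything that might still be optimal. Without slack this fails. Take two actions with rewards $1$ and $0$, whose noisy costs both have mean exactly $b_1$. No amount of data certifies that the first is feasible. The second therefore remains potentially optimal forever, although it must almost never be played.

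The learner should instead try ambitious reward targets first, and lower the target only after refuting it. At accuracy $\varepsilon$ there are $1/\varepsilon$ targets. Testing each with $K\log N/\varepsilon^2$ fresh samples leads back to the $T^{2/3}$ rate. The tests must therefore share their data.

Sharing creates a statistical difficulty. A policy may have been explored on different contexts during different tests. To use all this information, an importance weight must depend on everything played so far, including mixtures chosen after the sample was seen. Such weights are in general correlated with the outcomes they multiply. We avoid this by keeping one data set, or *ledger*, for each accuracy. The mixtures entered in a ledger are determined by coarser ledgers and by unlabeled contexts. The ledger's own outcomes affect only how far along this sequence the learner gets.

**Organization of the paper.** Sections 2 and 3 cover related work and preliminaries. Section 4 defines the algorithm, and Sections 5–7 prove Theorem 1. Section 8 proves Theorem 2, and Section 9 lists open questions.

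## 2 Related work

Without constraints, regret $\tilde O(\sqrt{KT\log N})$ is achieved by Exp4 (Auer et al., 2002), and with a classification oracle by Dudík et al. (2011) and Agarwal et al. (2014). This is optimal up to logarithmic factors (Agarwal et al., 2012).

The closest results for arbitrary policy sets concern knapsack constraints, in the model of Badanidiyuru et al. (2013). There, a budget $B$ and a free null action give a known margin $\rho=B/T$. Badanidiyuru, Langford and Slivkins (2014) explore within a convex set of potentially optimal mixtures. They estimate different policies to different accuracies, so that all surviving mixtures are estimated well. We use this idea within each of our tests. Their analysis proceeds round by round, but its bound has a factor of up to $\sqrt d/\rho$, and their algorithm is inefficient and needs the context distribution. Agrawal, Devanur and Li (2016) give an oracle-efficient algorithm for the same problem, with logarithmic dependence on $d$ and an unknown context distribution. It also relies on the null action.

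General constraints have mostly been studied by estimating a model of rewards and costs. Slivkins et al. (2024) obtain $\sqrt T$ rates under Slater's condition, and Guo and Liu (2024) obtain $T^{3/4}$ without it. Both bound signed sums. Sarkar and Sinha (2026) allow adversarial contexts. Pandit, Ganguly and Ghosh (2026) rule out cancellation of violations, assuming Slater's condition. The preprint arXiv:2612.35010 bounds each round's expected cost by an estimation error, and its worst-case guarantees need no margin. We place no modeling assumption on rewards or costs.

Without contexts, optimistic planning needs no margin (Agrawal and Devanur, 2014; Efroni et al., 2020). Müller et al. (2024) and Stradi et al. (2025) develop cancellation-free primal-dual methods for tabular Markov decision processes. Yu, Lee and Lee (2026) remove Slater's condition for signed violation in online convex optimization. Guarantees that hold in all rounds at once, as in Theorem 1, are called *uniform last-iterate* guarantees by Liu et al. (2024).

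Our proofs use several other known devices. Separating data by accuracy to preserve independence goes back to Auer (2002). Our estimator is the balance heuristic of Veach and Guibas (1995), with an offset in the denominator as in implicit exploration (Neu, 2015). Logarithmic potentials like the one in Lemma 5 appear in Agarwal et al. (2014) and Xu and Zeevi (2020). Hiding one good policy behind a pair of actions with random signs is used in the lower bounds of Ito (2024) and Chase, Ito and Mehalel (2025).

## 3 Problem formulation and preliminaries

Let $A$ be the action set, and assume $K,N\ge2$, $d\ge1$ and $b_i\in[0,1]$. Then $\rho\le1$. In round $t$ the learner uses the past to choose a randomized policy $P_t$, which assigns to each context $x$ a distribution $P_t(\cdot|x)$ on $A$. A pair $(x_t,y_t)$ is drawn independently from a fixed distribution, where $y_t(a)\in[0,1]^{d+1}$ for each action $a$. Coordinate $0$ is the reward and the other coordinates are the costs. The learner sees $x_t$, draws $a_t\sim P_t(\cdot|x_t)$, and observes $y_t(a_t)$.

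**Notation.** Let $\mu(P)=\mathbb E\sum_aP(a|x)\,y(a)$. A mixture $Q$ acts as the randomized policy $Q(a|x)=\sum_{\pi:\pi(x)=a}Q(\pi)$. Unless defined otherwise, functions on $\Pi$ are extended linearly to mixtures.

For a reward *target* $v$ and a vector $z\in\mathbb R^{d+1}$, define
$$\Gamma_v(z)=\max\{0,\ v-z_0,\ z_1-b_1,\dots,z_d-b_d\},\qquad \Gamma_v(Q)=\Gamma_v(\mu(Q)).$$
Thus $\mathrm{Gap}=\Gamma_{\mathrm{OPT}}$. The function $\Gamma_v$ is convex and $1$-Lipschitz in $\|\cdot\|_\infty$, and
$$\Gamma_w\le\Gamma_v+(w-v)_+\qquad\text{for all }v,w. \tag{1}$$

The margin enters the upper bound only through the next lemma.

**Lemma 3.** *If $\rho>0$ and $\Gamma_w(Q)\le\gamma$ for some mixture $Q$, then $w\le \mathrm{OPT}+2\gamma/\rho$.*

*Proof.* Mix $Q$ with a mixture that attains the margin, giving the latter weight $\lambda=\gamma/(\gamma+\rho)$. The result is feasible. Its reward is at least $\mu_0(Q)-\lambda\ge w-\gamma-\gamma/\rho$. ∎

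**The oracle.** Given contexts $x_s$ and vectors $c_s\in\mathbb R^A$, a *classification oracle* returns a policy in $\Pi$ that minimizes $\sum_sc_s(\pi(x_s))$. Ties are broken deterministically.

**Concentration.** We use the following standard bounds.

**Lemma 4.** *Let $X_1,X_2,\ldots\in[0,1]$ be adapted to a filtration. Let $E_s$ and $V_s$ be the conditional expectations of $X_s$ and $X_s^2$ given the past. For $L>0$, each of the following four inequalities holds for all $n$ with probability at least $1-e^{-L}$, where sums run over $s\le n$:*
$$\sum E_s\le2\sum X_s+2L,\qquad \sum X_s\le2\sum E_s+L,\qquad \pm\sum(X_s-E_s)\le\sum V_s+L .$$

*Proof.* On $[0,1]$ we have $e^{-x}\le1-x/2$ and $e^x\le1+2x$. On $[-1,1]$ we have $e^x\le1+x+x^2$. So the exponentials of $\sum(E_s/2-X_s)$, $\sum(X_s-2E_s)$ and $\sum(\pm(X_s-E_s)-V_s)$ are supermartingales. Apply Ville's maximal inequality. ∎

## 4 The algorithm: `LedgerSearch`

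The algorithm searches a binary tree of reward targets depth first, higher targets first. *Level* $m\geq0$ has accuracy $\varepsilon_m=2^{-m}$ and targets $0,\varepsilon_m,\dots,1-\varepsilon_m$. All nodes of a level share one ledger.

**Overview of the algorithm.** A node receives a set of candidate mixtures from its parent and takes three steps.

1. *Cover.* While some candidate is poorly covered by the ledger, collect samples with that candidate.
2. *Test.* Check whether some well-covered mixture appears to meet the target and the constraints. If none does, return to the parent.
3. *Refine.* Otherwise, give both children the mixtures that pass a looser version of the test.

**Ledgers.** Let
$$L_m=\ln\big(1000\cdot8^m\,dKN/\delta\big),\qquad \ell_m=\lceil2L_m/\varepsilon_m\rceil .$$
Ledger $m$ is a list of *stages*. Stage $j$ consists of a mixture $Q_j$ and $2\ell_m$ samples collected by playing $Q_j$. The first $\ell_m$ are *outcome samples*, stored as $(x,a,y(a))$. The others are *context samples*, of which only $x$ is stored.

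We omit the level from the following notation. After $j\geq 1$ stages, define
$$W_j(a|x)=1+\sum_{i\le j}Q_i(a|x),\qquad u_j(\pi)=\mathbb E_x\Big[\frac1{W_j(\pi(x)|x)}\Big],$$
$$\hat u_j(\pi)=\frac1{\ell_m}\sum_{\substack{\text{context samples}\\ \text{of stage }j}}\frac1{W_j(\pi(x)|x)},\qquad 
\hat\mu_j(\pi)=\frac1{\ell_m}\sum_{\substack{\text{outcome samples}\\ \text{of stages }1,\dots,j}}\frac{y(a)\,\mathbf 1\{a=\pi(x)\}}{W_j(a|x)} .$$
For an empty ledger set $W_0=u_0=\hat u_0=1$ and $\hat\mu_0=0$. The quantity $u_j(Q)$ measures how poorly the ledger covers $Q$, and $\hat u_j(Q)$ estimates it. We write $\hat u$ and $\hat\mu$ for the current estimates of the ledger in use.

**Cuts.** A *cut* is a function $g:\Pi\to\mathbb R$. A mixture $Q$ *satisfies* a set $G$ of cuts if $g(Q)\le0$ for all $g\in G$. Given the current state of ledger $m$, define $d+2$ cuts by
$$C_{m,v}(\kappa)=\big\{\hat u-2\varepsilon_m,\quad v-[\hat\mu]_0-\kappa\varepsilon_m,\quad [\hat\mu]_i-b_i-\kappa\varepsilon_m\ \ (1\le i\le d)\big\},$$
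where $[\hat\mu]_i$ is coordinate $i$. These say that $\hat u(Q)\le2\varepsilon_m$ and $\Gamma_v(\hat\mu(Q))\le\kappa\varepsilon_m$.

We use a deterministic subroutine $\mathtt{Solve}(G,\varepsilon)$, implemented in Section 7. It either *fails* or returns a mixture $Q$ with $g(Q)\le\varepsilon$ for all $g\in G$. It does not fail if some mixture satisfies $G$ and all cuts take values in $[-50,50]$.

> **Algorithm 1: `LedgerSearch`**
>
> Start with empty ledgers and thresholds $\theta_m=1$ for all $m$. Ledgers and thresholds persist between calls. Call $\mathtt{Search}(0,0,\emptyset)$.
>
> $\mathtt{Search}(m,v,G)$, using ledger $m$:
>
> 1. Repeat: run $\mathtt{Solve}(G\cup\{2\theta_m-\hat u\},\ \varepsilon_m)$.
>    - If it returns $Q$, add a stage with mixture $Q$ to the ledger.
>    - If it fails and $\theta_m>\varepsilon_m$, halve $\theta_m$.
>    - If it fails and $\theta_m=\varepsilon_m$, leave the loop.
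> 2. Run $\mathtt{Solve}(C_{m,v}(11),\ \varepsilon_m)$. If it fails, return.
> 3. Set $G'=C_{m,v}(40)$.
> 4. Call $\mathtt{Search}(m+1,\ v+\varepsilon_{m+1},\ G')$, and then $\mathtt{Search}(m+1,\ v,\ G')$.

**Some details.** Rounds are played only while a stage is being collected. Backtracking can open a coarse stage late in the run, so we spread such a stage over more rounds.

Let $m^*$ be the deepest level at which a stage has been opened so far, including the current stage. Let $\bar Q$ be the mixture of the latest stage opened at level $m^*$. While collecting a level-$m$ stage with mixture $Q$, the algorithm tosses a coin in each round, with heads probability $p=2^{m-m^*}$. On heads it plays $Q$ and stores the sample. On tails it plays $\bar Q$ and stores nothing. Thus
$$P_t=pQ+(1-p)\bar Q. \tag{2}$$
If the root call ever returns, the algorithm plays a fixed policy from then on.

## 5 Correctness of the algorithm

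We first check that the search cannot run forever between two rounds. To reach level $m\ge1$, step 2 must succeed at level $m-1$, with a mixture for which $\hat u\le3\varepsilon_{m-1}$. Since $\hat u_j\ge1/(1+j)$, ledger $m-1$ then holds at least $2^m/6-1$ stages, each with at least $2^m$ samples. Hence
$$\text{every level }m\text{ reached by round }t\text{ has }2^m=O(\sqrt t). \tag{3}$$
So only finitely many nodes are visited before each round.

The next lemma limits how many stages can be spent on poorly covered mixtures.

**Lemma 5.** *Consider $n\geq1$ consecutive stages $j=p+1,\dots,p+n$ of a ledger. Suppose that $u_{j-1}(Q_j)\ge\alpha>0$ and $u_p(Q_j)\le\beta$ for each of them. Then $n\le(4K/\alpha)\ln(e\beta/\alpha)$.*

*Proof.* Let $\Phi_j=\mathbb E_x\sum_a\ln W_j(a|x)$, and note that $u_j(Q)=\mathbb E_x\sum_aQ(a|x)/W_j(a|x)$. Since $\ln(1+z)\ge z/2$ on $[0,1]$, we have $\Phi_j-\Phi_{j-1}\ge u_{j-1}(Q_j)/2$. Summing and applying Jensen's inequality gives
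$$\frac{n\alpha}2\le\Phi_{p+n}-\Phi_p=\mathbb E_x\sum_a\ln\Big(1+\frac{\sum_{j=p+1}^{p+n}Q_j(a|x)}{W_p(a|x)}\Big)\le K\ln\Big(1+\frac{n\beta}K\Big).$$
The case $j=p+1$ of the hypothesis shows that $\beta\ge\alpha$. So $z=n\alpha/K$ obeys $z\le2\ln(1+z)+2\ln(\beta/\alpha)$. The claim follows because $2\ln(1+z)\le z/2+2$. ∎

We now show that the estimates are valid, although $W_j$ depends on mixtures chosen after most of the samples were observed.

**Lemma 6.** *With probability at least $1-\delta/2$, the following hold for every level $m$, every size $j$ reached by ledger $m$, and every mixture $Q$:*
$$u_j(Q)\le2\hat u_j(Q)+\varepsilon_m,\qquad \hat u_j(Q)\le2u_j(Q)+\varepsilon_m/2, \tag{4}$$
$$\|\hat\mu_j(Q)-\mu(Q)\|_\infty\le2u_j(Q)+\varepsilon_m/2 . \tag{5}$$

*Proof.* Draw the samples in advance. For each level, stage and position in the stage, draw an independent pair $(x,y)$ and a uniform variable that will select the action. The coin that decides whether a round is stored is independent of that round's $(x,y)$. So feeding these arrays to the algorithm does not change its distribution.

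*A breadth-first run.* Define a second run on the same arrays. It performs steps 1–3 for the root. Having finished level $m-1$, it lists the children of all nodes at that level for which step 2 succeeded, in decreasing order of target. It performs steps 1–3 for each of them, with the cuts $G'$ of its parent. The run is aborted if some ledger $m$ reaches $\bar J_m=40K4^m$ stages.

In this run, the list of level-$m$ nodes and their inherited cuts depends only on the arrays of lower levels. Step 1 never reads $\hat\mu$ of its own level. Therefore the event that stage $j$ of ledger $m$ is opened, and the mixtures $Q_1,\dots,Q_j$, are determined by

- the arrays of levels below $m$, and
- the context samples of stages $1,\dots,j-1$ of level $m$.

Condition on these variables, and suppose that stage $j$ is opened. Then $W_j$ is fixed. The array entries for the outcome samples of stages $1,\dots,j$ and the context samples of stage $j$ are still independent, with their original distributions.

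*Concentration.* Fix a policy $\pi$. The first two inequalities of Lemma 4, with $L_m/\ell_m\le\varepsilon_m/2$, give (4) for $\pi$.

Next fix a coordinate $i$, and write $W=W_j(\pi(x)|x)$. The summands of $\ell_m[\hat\mu_j(\pi)]_i$ lie in $[0,1]$. Their means add up to
$$\ell_m\,\mathbb E\Big[[y(\pi(x))]_i\cdot\frac{W-1}W\Big],$$
which is within $\ell_mu_j(\pi)$ of $\ell_m\mu_i(\pi)$. Their second moments add up to at most $\ell_m\,\mathbb E[(W-1)/W^2]\le\ell_mu_j(\pi)$. Lemma 4 now gives (5) for $\pi$.

A union bound over levels, stages, policies and inequalities shows that the total failure probability is at most
$$\sum_{m\ge0}\bar J_m\cdot N\cdot2(d+2)\,e^{-L_m}\le\sum_{m\geq 0}\tfrac{240}{1000}\,2^{-m}\delta\le\delta/2 .$$
Assume from now on that no failure occurs. Averaging over policies extends (4) and (5) to all mixtures.

*The run is not aborted.* A stage $j$ opened at threshold $\theta\ge\varepsilon_m$ has $\hat u_{j-1}(Q_j)\ge2\theta-\varepsilon_m\ge\theta$. By (4),
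$$u_{j-1}(Q_j)\ge\theta/4 . \tag{6}$$
Lemma 5 with $\alpha=\varepsilon_m/4$ and $\beta=1$ bounds the number of stages by $16K2^m\ln(4e2^m)<\bar J_m$.

*Comparison with the real run.* We claim that at each level the real run performs an initial segment of the computation of the breadth-first run. This is clear at level $0$. Suppose it holds at level $m-1$. Depth-first search visits both children of a successful node, the higher target first, before it moves to the next node of level $m-1$. So the inputs $(v,G)$ that it sends to level $m$ form an initial segment of the breadth-first list. The computation at level $m$ is a deterministic function of these inputs and the level-$m$ arrays, which proves the claim.

Every ledger state of the real run thus occurs in the breadth-first run, and satisfies (4) and (5). ∎

Call an execution *clean* if (4) and (5) hold throughout. **For the rest of this section and for Lemmas 9 and 10, assume a clean execution.** Then (6) holds, and
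$$\|\hat\mu_j(Q)-\mu(Q)\|_\infty\le4\hat u_j(Q)+3\varepsilon_m . \tag{7}$$
By (5), every coordinate of $\hat\mu_j(\pi)$ lies in $[0,4]$, so all cuts take values in $[-50,50]$. Hence $\mathtt{Solve}$ fails only when no mixture satisfies its cuts.

**Lemma 7.** *Consider a call $\mathtt{Search}(m,v,G)$ that has finished step 1, and any mixture $Q$.*

*(a) If $\kappa\ge 0$ and $g(Q)\le\varepsilon_m$ for all $g\in C_{m,v}(\kappa)$, then $\Gamma_v(Q)\le(\kappa+16)\varepsilon_m$.*

*(b) If $\Gamma_v(Q)\le\kappa\varepsilon_m$ with $0\le\kappa\le29$, then $Q$ satisfies $C_{m,v}(\kappa+11)$.*

*Proof.* In (a) we have $\hat u(Q)\le3\varepsilon_m$ and $\Gamma_v(\hat\mu(Q))\le(\kappa+1)\varepsilon_m$. By (7), the estimation error is at most $15\varepsilon_m$.

We prove (b) by induction on $m$. First, $Q$ satisfies $G$. At the root, $G$ is empty. Otherwise the parent has a target $w\le v$, so (1) gives $\Gamma_w(Q)\le29\varepsilon_{m-1}$. By induction, $Q$ satisfies $C_{m-1,w}(40)=G$.

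Step 1 ended with a failure at threshold $\varepsilon_m$, so $\hat u(Q)<2\varepsilon_m$. By (7), the estimation error is at most $11\varepsilon_m$, which gives (b). ∎

Suppose a call at level $m\ge1$ has a parent with target $w$. Applying Lemma 7(a) to the parent, with $\kappa=11$ and $\kappa=40$, gives
$$\Gamma_w(Q^\circ)\le27\varepsilon_{m-1}\quad\text{for the mixture }Q^\circ\text{ found in the parent's step 2}, \tag{8}$$
$$\Gamma_w(Q)\le56\varepsilon_{m-1}\quad\text{for the mixture }Q\text{ of any stage opened by the call}. \tag{9}$$

**Lemma 8.** *The root call never returns. The mixture $Q$ of every level-$m$ stage has $\mathrm{Gap}(Q)\le114\,\varepsilon_m$.*

*Proof.* Let $v_m$ be the largest level-$m$ target that does not exceed $\mathrm{OPT}$. The nodes $(m,v_m)$ form an infinite path from the root, and $v_m\ge\mathrm{OPT}-\varepsilon_m$.

An optimal feasible mixture has $\Gamma_{v_m}=0$. By Lemma 7(b) with $\kappa=0$, step 2 succeeds at every node of the path where it is run. So a call on the path can return only after the next call on the path has returned. Hence none of them returns.

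Higher targets are visited first, so every visited node $(m,v)$ has $v\ge v_m\geq \mathrm{OPT}-\varepsilon_m$. For $m\ge1$, (9) and (1) now give $\mathrm{Gap}(Q)\le57\varepsilon_{m-1}$. For $m=0$, use $\mathrm{Gap}(Q)\le1$. ∎

## 6 Regret analysis: proof of Theorem 1

Lemma 8 bounds the gap of each stage, so it remains to count stages. The main observation is that covering one node's candidates also partly covers every other mixture. This is why step 3 uses looser cuts than step 2.

**Lemma 9.** *Consider a call at level $m\ge1$ whose parent has target $w$. Suppose that $\mathtt{Solve}$ fails in step 1 at threshold $\theta$, when the ledger has $p$ stages. Then every mixture $Q$ satisfies*
$$u_p(Q)\le5\theta\cdot\max\Big\{1,\ \frac{\Gamma_w(Q)}{4\varepsilon_m}\Big\}.$$

*Proof.* Let $\lambda=\min\{1,\,4\varepsilon_m/\Gamma_w(Q)\}$ and $Q'=(1-\lambda)Q^\circ+\lambda Q$, with $Q^\circ$ as in (8). By convexity,
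$$\Gamma_w(Q')\le27\varepsilon_{m-1}+4\varepsilon_m=29\varepsilon_{m-1}.$$
By Lemma 7(b), $Q'$ satisfies the cuts inherited from the parent. The failure of $\mathtt{Solve}$ implies $\hat u_p(Q')<2\theta$, and so $u_p(Q')\le5\theta$ by (4). Since $u_p$ is linear and nonnegative, $\lambda u_p(Q)\le u_p(Q')$. ∎

Let $h_m=\ln(2+\min\{1/\rho,\,2^m\})$.

**Lemma 10.** *The number $J_m$ of stages ever opened in ledger $m$ is $O(K2^mh_m)$.*

*Proof.* For $m=0$, use (6) and Lemma 5 with $\beta=1$. Let $m\ge1$ and $\varepsilon=\varepsilon_m$. Let $w$ be the target of the parent of the *first* call at level $m$.

*The first call.* The threshold runs through $1,\frac12,\dots,\varepsilon$, and the stages opened at a given threshold $\theta$ are consecutive. By (6), we may take $\alpha=\theta/4$ in Lemma 5 for these stages.

We may also take $\beta=280\theta$. This is trivial for $\theta=1$. For $\theta<1$, the stages directly follow a failure at threshold $2\theta$, and their mixtures have $\Gamma_w\le112\varepsilon$ by (9). Lemma 9 then gives the bound $10\theta\cdot28$.

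So there are $O(K/\theta)$ stages at threshold $\theta$, and $O(K/\varepsilon)$ in the whole call.

*All later calls together.* Their stages directly follow the first call's failure at threshold $\varepsilon$. We may take $\alpha=\varepsilon/4$, and $\beta=1$ is always valid.

If $\rho>0$, then (8) and Lemma 3 give $w\le\mathrm{OPT}+108\varepsilon/\rho$. By Lemma 8 and (1), the mixture of every later stage has
$$\Gamma_w(Q)\le114\varepsilon+108\varepsilon/\rho\le222\varepsilon/\rho .$$
By Lemma 9, $\beta=280\varepsilon/\rho$ is valid too. Lemma 5 bounds the number of these stages by
$$\frac{16K}\varepsilon\,\ln\Big(e\cdot\min\Big\{\frac4\varepsilon,\ \frac{1120}\rho\Big\}\Big)=O(K2^mh_m).\qquad∎$$

**From stages to rounds.** Let $m_t$ be the level of the stage being collected in round $t$, and let $m_t^*$ be the value of $m^*$ in that round. In a clean execution, (2), Lemma 8 and convexity give
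$$\mathrm{Gap}(P_t)\le2^{m_t-m_t^*}\cdot114\cdot2^{-m_t}+114\cdot2^{-m_t^*}=228\cdot2^{-m_t^*}. \tag{10}$$

To show that $m_t^*$ grows, let $X_t=2^{-m_t}$ if the coin in round $t$ shows heads, and $X_t=0$ otherwise. Whenever a coin is tossed, the conditional mean of $X_t$ is $2^{-m^*_t}$. Apply the first inequality of Lemma 4 with $L=\ln(2/\delta)$. Together with Lemma 6, it shows that with probability at least $1-\delta$ the execution is clean and, for all $t$,
$$t\,2^{-m_t^*}\le\sum_{s\le t}2^{-m_s^*}\le2\sum_{s\le t}X_s+2\ln(2/\delta).$$

Fix $t$ and write $r=m_t^*$. Each head supplies one sample to a ledger of level at most $r$. By Lemma 10,
$$\sum_{s\le t}X_s\le\sum_{m\le r}2^{-m}\cdot2\ell_mJ_m=O(KL_rh_r2^r).$$
Therefore
$$4^{-r}=O(KL_rh_r/t). \tag{11}$$

There are three cases.

- If $t<K$, the bound in Theorem 1 holds because $\mathrm{Gap}(P_t)\le1$.
- If $4^r\ge t/(K\ln N)$, it follows directly from (10).
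- Otherwise $K\le t$ and $2^r\le 4^r<t/(K\ln N)\le t$. Then $h_r\le H_t$ and $L_r=O(\ln(dNt/\delta))$, and the bound follows from (10) and (11).

Since $H_t$ is nondecreasing, summing over $t\le T$ gives the bound on $\mathrm{GAP}(T)$.

## 7 Oracle implementation: remaining details for Theorem 1

We implement $\mathtt{Solve}(G,\varepsilon)$ by the standard multiplicative-weights method. In every call, $|G|\le d+3$. Each cut has the form $g(\pi)=c+\sum_sc_s(\pi(x_s))$, with known coefficients and a sum over stored contexts. So one oracle call minimizes any weighted average of the cuts over $\Pi$.

Run the exponential-weights algorithm for $n$ iterations, with the cuts as experts. In iteration $k$ it proposes a distribution $p_k$ on $G$. The oracle returns a minimizer $\pi_k$ of $\sum_gp_k(g)g(\pi)$, and expert $g$ gains $g(\pi_k)$. For gains in $[-50,50]$, the usual learning rate guarantees (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2)
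$$\max_{g\in G}\frac1n\sum_kg(\pi_k)\le\frac1n\sum_k\sum_gp_k(g)g(\pi_k)+50\sqrt{\frac{2\ln|G|}n}.$$

Take $n=\lceil5000\ln(d+3)/\varepsilon^2\rceil$, and let $Q$ be uniform on $\pi_1,\dots,\pi_n$. Return $Q$ if $g(Q)\le\varepsilon$ for all $g\in G$, and fail otherwise. If some mixture satisfies $G$, then $\sum_gp_k(g)g(\pi_k)\le0$ in every iteration, so the procedure does not fail.

In the first $T$ rounds, level $m$ opens at most $1+T/2^m$ stages, halves its threshold at most $m$ times, and is visited at most $2^m$ times. So it calls $\mathtt{Solve}$ $O(T/2^m+2^m)$ times. Each call uses the oracle $O(4^m\log(2d))$ times. Summing over the levels allowed by (3) gives $O(T^{3/2}\log(2d))$ oracle calls, each on at most $T$ contexts.

All mixtures are supported on policies returned by the oracle. The remaining work is therefore polynomially many (in $T$, $K$ and $d$) arithmetic operations and policy evaluations. This completes the proof of Theorem 1. ∎

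## 8 Lower bound: proof of Theorem 2

In the hard instances, a default action has full reward but is slightly infeasible. A feasible policy that leaves the default on only an $\eta$ fraction of the contexts may be hidden in $\Pi$. Until the learner rules this out, it cannot afford to leave the default at a rate much above $\eta$. Since errors do not cancel, it cannot save up for a burst of exploration either. It must work through order $\ln D$ values of $\eta$ one after another, violating the constraint throughout.

**Parameters.** Put
$$k=\Big\lfloor\frac{K-2}2\Big\rfloor,\qquad M=\Big\lfloor\frac N{T^2}\Big\rfloor,\qquad S=\Big\lfloor\frac{\log_2D}4\Big\rfloor,\qquad \Delta=\frac1{160}\sqrt{\frac{Sk\ln M}T}.$$
Let $\eta_1$ be the integer power of two in $[2S\Delta,4S\Delta)$. For each *scale* $s=1,\dots,S$, let
$$\eta_s=2^{s-1}\eta_1,\qquad n_s=2^{s-1}\lceil100\,\eta_1T/S\rceil .$$

We have $2^S\le D^{1/4}$, $\rho\le1/D$, $\Delta\le\sqrt{S/D}$ and $T\ge DK$. So for a large enough $D_0$ we have $S\ge1$, $T\ge2^{16}$, $\Delta\ge1/T$, $M\ge\max\{T^3,\sqrt N\}$, $\eta_S\le1$, and
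$$1600\cdot2^S(\Delta+\rho)\le1,\qquad 100\,\eta_sT/S\le n_s\le200\,\eta_sT/S . \tag{12}$$
Since $k\ge K/5$, it suffices to prove a lower bound of $\Delta T/8$.

**The instances.** A context is a pair $(z,\sigma)$, drawn uniformly from $[0,1)\times\{\pm1\}^M$. The actions are *default*, *safe*, and $(j,\xi)$ for $j\le k$ and $\xi=\pm1$. If $K$ is odd, add a second copy of *safe*. The default action has reward $1$ and all others have reward $0$. There is one cost, with threshold $b_1=\frac12-\Delta$.

The policy set contains the policy that always plays *safe*. It also contains a policy $\pi_{I,j,i}$ for each scale $s$, each dyadic interval $I\subseteq[0,1)$ of length $\eta_s$, each $j\le k$ and each $i\le M$. This policy plays $(j,\sigma_i)$ if $z\in I$, and *default* otherwise. The number of policies is at most $1+2kM/\eta_1\le1+kMT\le N$.

- In the *null instance*, *safe* has cost $\frac12-\Delta-\rho$. Every other action has a Bernoulli cost with mean $\frac12$.
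- The *alternative* $(I,j,i)$ at scale $s$ differs in one respect. When $z\in I$, action $(j,\xi)$ has a Bernoulli cost with mean $\frac12-\gamma_s\xi\sigma_i$, where $\gamma_s=\Delta/\eta_s\le\frac12$.

In every instance, the safe policy gives margin at least $\rho$. In alternative $(I,j,i)$, the policy $\pi_{I,j,i}$ is feasible and has reward $1-\eta_s$.

Fix an algorithm, and include its internal randomness in the history. Let $q_t$ be the probability that it plays a non-default action in round $t$, given the history before the context of that round is drawn. This is the same function of the history in all instances. We have
$$\mathrm{Gap}(P_t)\ge(q_t-\eta_s)_+\quad\text{in each alternative at scale }s, \tag{13}$$
$$\mathrm{Gap}(P_t)\ge\Delta-(\Delta+\rho)q_t\quad\text{in the null instance}. \tag{14}$$

Let $Z_t$ be the number of non-default actions in the first $t$ rounds. Let $\tau_s$ be the first $t\le T$ with $Z_t=n_s$, or $T$ if there is none. Set $n_0=\tau_0=0$. Write $\mathbb P_0$ and $\mathbb E_0$ for probability and expectation in the null instance.

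**Lemma 11.** *If the event $E$ is determined by the history up to round $\tau_s$, then some alternative at scale $s$ gives $E$ probability at least $\mathbb P_0(E)-\frac18$.*

*Proof.* Write $\gamma=\gamma_s$ and $\nu=\lfloor\ln M/(8\gamma^2)\rfloor$. There are $k/\eta_s$ *cells* $(I,j)$ at scale $s$. Round $t$ *probes* cell $(I,j)$ if $z_t\in I$ and the action is $(j,\xi_t)$ for some sign $\xi_t$.

There are at most $n_s$ probes up to round $\tau_s$, so at most $n_s/(\nu+1)$ cells are probed more than $\nu$ times by then. Hence there is a cell $(I,j)$ for which this event, denoted $O$, has
$$\mathbb P_0(O)\le\frac{n_s\eta_s}{k(\nu+1)}\le\frac{1600\,T\Delta^2}{Sk\ln M}=\frac1{16}.$$

Fix this cell. In a round $t$ that probes it, let $\zeta_t=1$ if the observed cost is $0$, and $\zeta_t=-1$ otherwise. Define
$$\Lambda^i_t=\prod_{t'}\big(1+2\gamma\,\xi_{t'}\sigma_{t',i}\,\zeta_{t'}\big),\qquad \bar\Lambda_t=\frac1M\sum_{i\le M}\Lambda_t^i,$$
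where $t'$ ranges over the rounds up to $t$ that are among the first $\nu$ probes of the cell. Outside $O$, the variable $\Lambda^i_{\tau_s}$ is the likelihood ratio of alternative $(I,j,i)$ to the null instance, for the history up to round $\tau_s$.

Under $\mathbb P_0$, each $\zeta_t$ is a fair sign, independent of the past and of that round's context and action. So $\Lambda^i$ is a martingale. The process $(\Lambda_t^i)^2$, divided by $1+4\gamma^2$ for each factor in the product, is also a martingale. Thus
$$\mathbb E_0\big[(\Lambda^i_t)^2\big]\le(1+4\gamma^2)^\nu\le\sqrt M .$$

Whichever action is chosen, $|\bar\Lambda_t-\bar\Lambda_{t-1}|\le\frac1M\big|\sum_i\Lambda^i_{t-1}\sigma_{t,i}\big|$. The signs $\sigma_{t,i}$ are independent of each other and of the past, so this increment has second moment at most $M^{-1/2}$. Orthogonality of martingale increments gives
$$\mathbb E_0\big[(\bar\Lambda_{\tau_s}-1)^2\big]\le TM^{-1/2}\le T^{-1/2}\le2^{-8}.$$
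Therefore
$$\frac1M\sum_i\mathbb P_{I,j,i}(E)\ \ge\ \mathbb E_0\big[\bar\Lambda_{\tau_s}\mathbf 1_{E\setminus O}\big]\ \ge\ \mathbb P_0(E)-\frac1{16}-\frac1{16}.\qquad∎$$

Suppose that $\mathbb E[\mathrm{GAP}(T)]\le\Delta T/8$ in every alternative, since otherwise we are done. We show that the total gap is then large in the null instance.

**Each scale is usually slow.** Let $E_s$ be the event that
$$\sum_{t\le\tau_s}(q_t-\eta_s)_+>\eta_sT/S .$$
Recall that $\eta_s\ge2S\Delta$. By (13) and Markov's inequality, $E_s$ has probability at most $\frac1{16}$ in every alternative at scale $s$. Lemma 11 gives $\mathbb P_0(E_s)\le\frac3{16}$.

Call scale $s$ *fast* if $Z_T\ge n_s$ and $\tau_s-\tau_{s-1}\le2T/S$. Suppose that $s$ is fast and $E_s$ does not occur. Then the rounds in $(\tau_{s-1},\tau_s]$ have $\sum q_t\le3\eta_sT/S$, and yet they contain $n_s-n_{s-1}\ge50\,\eta_sT/S$ non-default actions.

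This has probability at most $3/50$. To see why, count non-default actions after round $\tau_{s-1}$ for as long as the running sum of $q_t$, including the current round, is at most $3\eta_sT/S$. This condition is known before each round, so the count has expectation at most $3\eta_sT/S$. Markov's inequality gives the bound.

Hence $\mathbb P_0(s\text{ is fast})\le\frac3{16}+\frac3{50}\le\frac14$.

**The violation accumulates.** The lengths $\tau_s-\tau_{s-1}$ add up to at most $T$. So if $Z_T\ge n_S$, at least half of the scales are fast. By Markov's inequality, $\mathbb P_0(Z_T\ge n_S)\le\frac12$, and so $\mathbb E_0[\tau_S]\ge T/2$.

Also, $\mathbb E_0\sum_{t\le\tau_S}q_t=\mathbb E_0[Z_{\tau_S}]\le n_S\le400\cdot2^S\Delta T$. Sum (14) over $t\le\tau_S$ and use (12):
$$\mathbb E_0[\mathrm{GAP}(T)]\ \ge\ \frac{\Delta T}2-(\Delta+\rho)\cdot400\cdot2^S\Delta T\ \ge\ \frac{\Delta T}4 .$$
This proves Theorem 2. ∎

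## 9 Conclusions and open questions

With an arbitrary policy set, a learner can approach the constrained optimum in every round at nearly the unconstrained rate. It needs no slack, no safe action and no model. For large policy sets, the price of a small Slater margin is of order $\sqrt{\log(1/\rho)}$, up to a cap of order $\sqrt{\log(T/(K\log N))}$.

Three questions remain. First, our bounds match up to constants only in the range of Theorem 2, which requires $N\ge T^5$. For smaller policy sets, we do not know the right logarithmic factors.

Second, the unconstrained problem can be solved with $\tilde O(\sqrt{KT})$ oracle calls (Agarwal et al., 2014), while our bound is $\tilde O(T^{3/2})$. It would be useful to know whether constraints force more calls.

Third, our argument uses stationarity to reuse old samples for new targets. We do not know what can be guaranteed without slack or cancellation when the distribution drifts.
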